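# How Fast Recursive Interpolation Forgets: The Cutoff Profile for Regular Weights of Mean One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Interpolation Method (RIM) augments a time series by exponential smoothing with random weights. We determine when it produces a new realization of the source, and how many passes this takes. We study the form of RIM in which the one-step lag is removed and the endpoints are fixed. The weights are independent, have mean 1/2, and have a density that is Hölder continuous in $L^1$ and bounded below on some interval.

For a series with $N$ increments and distinct endpoints, the total variation distance to equilibrium, maximized over monotone starting series, converges to $\operatorname{erf}(\tfrac12\sqrt\alpha\,e^{-\pi^2u})$ after $N^2(\log N/(2\pi^2)+u)$ passes. The constant $\alpha$ depends only on the variance of the weights. From an equilibrium realization, forgetting takes place on the scale of $N^2$ passes, and we identify that limit too. With time doubled, the same results hold for the adjacent walk on the simplex, where cutoff was known for log-concave symmetric Beta weights. The proof needs neither reversibility nor a formula for the stationary law.

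## 1 Introduction

A learner often sees one realization of a time series and would like to have more. Aboussalah, Kwon, Patel, Chi and Lee [1] proposed to generate them with RIM. They bounded the distance between a series and its augmentation, and argued that training on augmented series reduces variance.

Their proposal raises three questions that a distance bound does not answer. For which sources is the output another realization of the same source? How much interpolation makes it an independent realization? How much can be applied before no classifier can recover the label of the input?

The first question has a short answer. The other two concern total variation, since they involve every loss and every classifier. Once its lag is removed, RIM is the left-to-right scan of a Markov chain called the adjacent walk on the simplex. For symmetric Beta weights this chain is a Gibbs sampler. For other weights we know no formula for its stationary law, and the existing proofs of cutoff do not apply.

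**Contributions.** All results concern the recursion (1) below, with fixed endpoints and regular weights of mean 1/2 (Assumption 1).

- We characterize the sources that the recursion preserves (Proposition 3.1).
- We prove cutoff, with its location, window and limit profile (Theorem 3.2). This is the main result.
  - It gives the best possible accuracy for telling two augmented series apart.
  - It covers the random-scan adjacent walk, including all symmetric Beta weights. To our knowledge the profile is new even for uniform weights.
- We find the limit from an equilibrium realization (Theorem 3.3). Variance reduction that is uniform over bounded losses occurs on the scale of $N^2$ passes (Corollary 3.4).

**Outline of the paper.** Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

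**Augmentation and Invariance.** Chen, Dobriban and Lee [2] explain variance reduction by averaging over transformations that preserve the data law. The variance argument in [1] likewise uses equality of the augmented and original population risks. Proposition 3.1 says when this equality holds for all bounded losses.

**Random Averaging.** Recursions of this kind are versions of the random average process of Ferrari and Fontes [3]. Its Gaussian fluctuations on the line were found by Balázs, Rassoul-Agha and Seppäläinen [4], and our Lemma A.3 is a counterpart on an interval. Muratov and Zuyev [5] study invariant renewal processes for related random shifts.

**Mixing and Cutoff.** Randall and Winkler [6] found the order of the mixing time of the adjacent walk. The closest work is by Caputo, Labbé and Lacoin [7], who proved cutoff at time $N^2\log N/\pi^2$ for the random scan with $\mathrm{Beta}(\alpha,\alpha)$ weights, $\alpha\ge1$. Labbé and Petit [8] treat a biased version, which our results do not cover. Lacoin [9] obtained an error-function profile for exclusion on the circle. Blanca and Rafid [10] study cutoff for a systematic scan of the mean-field Potts model.

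**Methods.** Our use of the lowest sine mode follows Wilson [11]. Steering one process toward another by shifting its noise comes from stochastic analysis [12, 13]. Finishing a contraction with an exact coupling is the one-shot method [14], used on the simplex by Smith [15]. The new ingredient is a feedback rule whose cost does not grow with $N$ and whose contraction needs no lower bound on individual increments.

## 3 Theoretical Framework for Repeated Recursive Interpolation

### 3.1 RIM with Fixed Endpoints

The recursion of [1] is $y_0=x_0$, $y_i=\lambda_i y_{i-1}+(1-\lambda_i)x_i$, with independent weights $\lambda_i\sim\mathcal D$. For weights of mean 1/2, it delays the series by one step on average. Its iterates converge to the constant $x_0$, because the mean matrix acting on $(x_i-x_0)_{i\ge1}$ is nonnegative and triangular with diagonal 1/2. It therefore preserves only laws of constant series.

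We remove the delay and keep the last value. One *pass* is
$$
y_0=x_0,\qquad y_i=\lambda_i y_{i-1}+(1-\lambda_i)x_{i+1}\quad(0<i<N),\qquad y_N=x_N. \tag{1}
$$
This is the original recursion applied to $(x_0,x_2,\dots,x_N)$, with $x_N$ appended. Equivalently, it performs the *update*
$$x_i\leftarrow\lambda x_{i-1}+(1-\lambda)x_{i+1}$$
at $i=1,\dots,N-1$ in order. The *random scan*, or adjacent walk, updates each site at the times of an independent Poisson clock of rate one. Every update uses a fresh weight.

**Assumption 1.** The law $\mathcal D$ on $(0,1)$ has mean 1/2 and a density $f$. The density is bounded below by a positive constant on some interval. For some $b\in(0,1]$, it satisfies $\|f(\cdot+h)-f\|_{L^1(\mathbb R)}\le C|h|^b$ for all $h$.

**Notations.** Put
$$\nu=\operatorname{Var}(\lambda),\qquad \alpha=\frac1{8\nu}-\frac12 .$$
Then $\mathrm{Beta}(\alpha,\alpha)$ has the same mean and variance as $\mathcal D$.

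Updates commute with affine changes of units, so we normalize distinct endpoints to $x_0=0$ and $x_N=N$. Let $\Sigma_N$ be the set of nondecreasing normalized series, and let $\iota_i=i$. The norm $\|\cdot\|$ is Euclidean.

We write $P_n(x)$ for the law after $n$ passes from $x$. For the random scan, $P_n(x)$ denotes the law **at time $2n$**. The law $\mathcal D$ is fixed as $N\to\infty$.

**Proposition 3.1** (Preserved sources). *Under Assumption 1, each of the two chains has a unique stationary law $\mu_N$ on normalized series, and $\mu_N(\Sigma_N)=1$. A law on $\mathbb R^{N+1}$ is preserved by the chain if and only if it is the law of*
$$\big(x_0+(x_N-x_0)U_i/N\big)_{0\le i\le N},$$
*where $U\sim\mu_N$ is independent of $(x_0,x_N)$.*

For symmetric Beta weights, $\mu_N$ has Dirichlet increments. In particular, uniform weights preserve Poisson arrival times, whatever their rate. In general $\mu_N$ may depend on the scan.

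### 3.2 Cutoff Profile

Define
$$a(x)=\frac1{N^2}\sum_{i=1}^{N-1}(x_i-i)\sin\frac{\pi i}N .$$

**Theorem 3.2** (Cutoff profile). *Suppose Assumption 1 holds. Fix $u\in\mathbb R$ and $R\ge1$, and let*
$$n=\Big\lfloor N^2\Big(\frac{\log N}{2\pi^2}+u\Big)\Big\rfloor .$$
*For both (1) and the random scan, uniformly over normalized $x,y$ with entries in $[-RN,RN]$,*
$$
\begin{aligned}
d_{TV}(P_n(x),P_n(y))&=\operatorname{erf}\!\Big(\frac{\pi\sqrt\alpha}2\,|a(x)-a(y)|\,e^{-\pi^2u}\Big)+o(1),\\
d_{TV}(P_n(x),\mu_N)&=\operatorname{erf}\!\Big(\frac{\pi\sqrt\alpha}2\,|a(x)|\,e^{-\pi^2u}\Big)+o(1).
\end{aligned}
$$
*In particular,*
$$
\lim_{N\to\infty}\ \sup_{x\in\Sigma_N}d_{TV}(P_n(x),\mu_N)=\operatorname{erf}\!\Big(\frac{\sqrt\alpha}2\,e^{-\pi^2u}\Big). \tag{2}
$$

The first two formulas allow nonmonotone inputs. If $x$ and $y$ carry different, equally likely labels, the best classifier of the augmented series has accuracy $(1+d_{TV})/2$. In the cutoff window, this accuracy depends on the inputs through a single sine coefficient. The theorem also shows that the ordered scan needs asymptotically half as many updates as the random scan.

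The proof first finds a Gaussian limit for the large-scale shape of the series. This alone gives only a lower bound on total variation, since information could survive in fine details. We rule that out by steering two series of similar shape together, using changes to the weights that are almost undetectable.

### 3.3 Fresh Realizations and Variance Reduction

A draw from $\mu_N$ has $\|x-\iota\|$ of order $N$, whereas the worst starting series have order $N^{3/2}$. To describe the smaller scale, let
$$\phi_k(i)=\sqrt{2/N}\,\sin(k\pi i/N),\qquad W_k(x)=\langle x-\iota,\phi_k\rangle/N\qquad(1\le k<N).$$
Pad $W(x)$ with zeros to obtain an element of $\ell^2$. On $\ell^2$, define
$$
\mathbb B=\bigotimes_{k\ge1}\mathcal N\Big(0,\frac1{\alpha\pi^2k^2}\Big),\qquad
\mathbb G_{w,u}=\bigotimes_{k\ge1}\mathcal N\Big(e^{-\pi^2k^2u}w_k,\ \frac{1-e^{-2\pi^2k^2u}}{\alpha\pi^2k^2}\Big).
$$

**Theorem 3.3** (Forgetting at equilibrium scale). *Suppose Assumption 1 holds. Fix $u,R>0$ and let $n=\lfloor uN^2\rfloor$. For both chains, uniformly over normalized $x$ with $\|x-\iota\|\le RN$,*
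$$d_{TV}(P_n(x),\mu_N)=d_{TV}(\mathbb G_{W(x),u},\mathbb B)+o(1).$$

For a loss $l$, let $l_{\rm aug}(x)=\int l\,dP_n(x)$ be its average over augmentations.

**Corollary 3.4** (Variance reduction). *Under Assumption 1, for both chains,*
$$
\sup_{|l|\le1}\operatorname{Var}_{\mu_N}(l_{\rm aug})\longrightarrow
\begin{cases}1&\text{if } n/N^2\to0,\\ 0&\text{if } n/N^2\to\infty.\end{cases}
$$

Thus, for a preserved source, enough passes remove the sampling variance conditional on the endpoints. With $o(N^2)$ passes, some bounded losses gain nothing in the limit.

## 4 Examples

Assumption 1 holds for every symmetric Beta law and every density of bounded variation with mean 1/2. The first three laws below are used in [1].

| Weights | $\nu$ | $\alpha$ | Random-scan cutoff covered by [7] |
|---|---|---|---|
| Uniform on $(0,1)$ | 1/12 | 1 | yes |
| $\mathrm{Beta}(2,2)$ | 1/20 | 2 | yes |
| $\mathrm{Beta}(1/2,1/2)$ | 1/8 | 1/2 | no |
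| Uniform on $(1/4,3/4)$ | 1/48 | 11/2 | no |

By (2), the choice of weights does not affect the leading term of the mixing time. It shifts the profile by $N^2\log\alpha/(2\pi^2)$ passes. The law $\mathrm{Beta}(2,5)$, also tested in [1], has mean $2/7$ and is not covered.

## 5 Conclusion

With fixed endpoints and regular weights of mean 1/2, lag-corrected RIM samples one family of monotone series. It forgets an equilibrium input on the scale $N^2$. It forgets the worst monotone input abruptly, at $N^2\log N/(2\pi^2)$ passes, with a profile determined by the variance of the weights. Weights with another mean or with a singular component remain outside this analysis.

## References

[1] A. M. Aboussalah, M.-J. Kwon, R. G. Patel, C. Chi, C.-G. Lee. Recursive time series data augmentation. arXiv:2207.02891.

[2] S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.

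[3] P. A. Ferrari, L. R. G. Fontes. Fluctuations of a surface submitted to a random average process. *Electron. J. Probab.*, 1998.

[4] M. Balázs, F. Rassoul-Agha, T. Seppäläinen. The random average process and random walk in a space-time random environment in one dimension. *Comm. Math. Phys.*, 2006.

[5] A. Muratov, S. Zuyev. Neighbour-dependent point shifts and random exchange models: invariance and attractors. arXiv:1308.3351.

[6] D. Randall, P. Winkler. Mixing points on an interval. *ANALCO*, 2005.

[7] P. Caputo, C. Labbé, H. Lacoin. Mixing time of the adjacent walk on the simplex. *Ann. Probab.*, 2020. arXiv:1904.01088.

[8] C. Labbé, E. Petit. Hydrodynamic limit and cutoff for the biased adjacent walk on the simplex. arXiv:2203.04008.

[9] H. Lacoin. The cutoff profile for the simple exclusion process on the circle. *Ann. Probab.*, 2016.

[10] A. Blanca, M. T. Rafid. Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841.

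[11] D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.*, 2004.

[12] M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Related Fields*, 2002.

[13] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[14] G. O. Roberts, J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 2002.

[15] A. Smith. A Gibbs sampler on the $n$-simplex. arXiv:1107.5829.

# Appendix

## A Proofs

Constants $c,C>0$ may depend on $\mathcal D$, but not on $N$. The *gaps* of a series are $g_j=(\nabla x)_j=x_j-x_{j-1}$. Put $G_i=g_i+g_{i+1}$. An update at $i$ replaces $(g_i,g_{i+1})$ by $((1-\lambda)G_i,\lambda G_i)$.

We treat the random scan together with the *alternating scan*, which updates all interior sites $i\equiv t\pmod 2$ at integer time $t$. Section A.5 reduces (1) to the alternating scan. The following notation covers both, with all site sets contained in $\{1,\dots,N-1\}$.

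| | Current sites $I_t$ | Next sites $J_t$ | $q$ | $\theta_k$ |
|---|---|---|---|---|
| Random | all | all | 1 | $e^{\cos(k\pi/N)-1}$ |
| Alternating | $i\equiv t$ | $i\equiv t+1$ | 2 | $\cos(k\pi/N)$ |

The *drift* of a quantity is its conditional expected change per unit time. For the alternating scan, time integrals are sums. In both cases, if $x_i'$ denotes the updated value, the drift of $\sum_{I_t}F_i(x_i)$ is
$$\sum_{i\in J_t}\mathbb E F_i(x_i')-\sum_{i\in I_t}F_i(x_i). \tag{3}$$

A *difference process* $D$ follows the updates with $D_0=D_N=0$. The difference of two chains with the same endpoints, clocks and weights is such a process. Initial states are always independent of subsequent updates.

### A.1 Proof of Proposition 3.1

An update gives $|D_i'|\le\lambda|D_{i-1}|+(1-\lambda)|D_{i+1}|$. For each of the three scans, $\mathbb E|D_i|$ is therefore dominated by the mean dynamics, which is that of a random walk killed at $0$ and $N$. Thus $D\to0$ in probability for fixed $N$.

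The chain is Feller and preserves the compact set $\Sigma_N$, so it has a stationary law $\mu_N$ there. For the alternating scan, we mean the law at even times.

Run any series $x$ alongside $x_0+(x_N-x_0)U/N$, where $U\sim\mu_N$. The second series is stationary and their difference tends to zero. Hence its law is the limit law from $x$. Conditioning on the endpoints gives uniqueness and the characterization. ∎

We also record the stationary moments. The effect of an update on first and second moments depends only on the mean and variance of $\lambda$. An update with $\mathrm{Beta}(\alpha,\alpha)$ weights preserves the law of $N$ times a Dirichlet$(\alpha,\dots,\alpha)$ gap vector. Starting our chain from that law and passing to the limit gives
$$
\mathbb E g_j=1,\qquad \mathbb E g_jg_k=\frac{N(\alpha+\delta_{jk})}{N\alpha+1},\qquad \operatorname{Cov}(g)\preceq\alpha^{-1}\mathrm{Id}. \tag{4}
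$$
These identities hold after every update of a stationary chain.

The eigenvalue of the discrete Laplacian on $\phi_k$ is $\sigma_k=4\sin^2(k\pi/2N)\ge4k^2/N^2$. Summation by parts and (4) give, in equilibrium,
$$\mathbb E W_k^2\le\frac1{\alpha N^2\sigma_k}\le\frac C{k^2}. \tag{5}$$

### A.2 Difference Processes

Write
$$|D|_t^2=\sum_{i\in I_t}D_i^2,\qquad Q_t=\sum_{i\in J_t}(D_{i+1}-D_{i-1})^2,\qquad c_0=\tfrac14-\nu>0 .$$
An update satisfies
$$\mathbb E(D_i')^2=\tfrac12(D_{i-1}^2+D_{i+1}^2)-c_0(D_{i+1}-D_{i-1})^2. \tag{6}$$
By (3), the drift of $|D|_t^2$ is at most $-c_0Q_t$.

**Lemma A.1** (Energy bounds). *For deterministic $D(0)$ and $t>0$,*
$$
\int_0^\infty\mathbb E\|\nabla D(s)\|^2ds\le C\|D(0)\|^2,\qquad
\mathbb E\|\nabla D(t)\|^2\le C\min\Big\{\|\nabla D(0)\|^2,\frac{\|D(0)\|^2}t\Big\}.
$$

*Proof.* The drift bound gives $\int\mathbb E Q_s\,ds\le\|D(0)\|^2/c_0$. After an update at $i$, the squares of the two new gaps of $D$ sum to at most $(D_{i+1}-D_{i-1})^2$. For the random scan, the drift of $\|\nabla D\|^2$ is therefore at most $Q_t-\|\nabla D\|^2$. For the alternating scan, $\|\nabla D(t+1)\|^2\le Q_t+Q_{t-1}$ when $t\ge1$. This proves the integral bound.

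Next condition on the update times. Then $\nabla D(t)=M\nabla D(0)$, where $M$ is a product of independent nonnegative update matrices. The matrix $K=\mathbb E M^\top M$ is obtained from the identity by operations $K\mapsto\mathbb E L^\top KL$, one for each update matrix $L$.

For an update at $i$, this operation averages rows $i,i+1$ and columns $i,i+1$ outside their common $2\times2$ block. It replaces all four entries of the block by
$$(\tfrac14+\nu)(K_{ii}+K_{i+1,i+1})+2(\tfrac14-\nu)K_{i,i+1}.$$
Set $s_j=\sum_kK_{jk}+K_{jj}/\alpha$. We have
$$(2+\tfrac1\alpha)(\tfrac14+\nu)=\tfrac12(1+\tfrac1\alpha),\qquad 2(2+\tfrac1\alpha)(\tfrac14-\nu)=1.$$
So the operation replaces $s_i$ and $s_{i+1}$ by their average and fixes the other $s_j$. Hence $s_j=1+1/\alpha$ always.

Since $K$ is symmetric and nonnegative, its operator norm is at most $1+1/\alpha$. It follows that $\mathbb E\|\nabla D(t)\|^2\le C\,\mathbb E\|\nabla D(s)\|^2$ for all $s\le t$. Take $s=0$, or average over $s$. ∎

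For a vector $z$ vanishing at $0$ and $N$, put $A_k(z)=q\sum_{i\in I_t}\phi_k(i)z_i$. Then
$$
A_k(z)=\langle z,\phi_k\rangle\ \text{ (random)},\qquad A_k(z)=\langle z,\phi_k\rangle\pm\langle z,\phi_{N-k}\rangle\ \text{ (alternating)}. \tag{7}
$$
By (3), $A_k(z(t))$ has drift $(\cos(k\pi/N)-1)A_k(z(t))$. This holds both for a difference process and for $z=X-\iota$, where $X$ is a normalized chain.

From now on, the times in lemma statements are even integers. With $m=\lfloor N^{1/3}\rfloor$, define
$$H_tz=\sum_{k\le m}\theta_k^tA_k(z)\phi_k .$$
For large $N$, (7) gives $H_sH_t=H_{s+t}$ and $\|H_t\|\le\sqrt2\,\theta_1^t$.

**Lemma A.2** (Heat approximation). *Fix $\varepsilon\in(0,1)$. For $\varepsilon N^2\le t\le N^2\log N$,*
$$\mathbb E\|D(t)-H_tD(0)\|^2\le C_\varepsilon N^{-1/2}\,\theta_1^{2t}\,\mathbb E\|D(0)\|^2 .$$

*Proof.* The martingale part of $A_k(D)$ has variance rate at most $(C/N)\|\nabla D\|^2$. Lemma A.1 gives
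$$\mathbb E\big(A_k(D(t))-\theta_k^tA_k(D(0))\big)^2\le (C/N)\,\mathbb E\|D(0)\|^2 .$$
By (7) and the bound on $\sigma_k$,
$$\Big\|D-\sum_{k\le m}A_k(D)\phi_k\Big\|^2\le C(N/m)^2\|\nabla D\|^2 .$$
Using Lemma A.1 again,
$$\mathbb E\|D(t)-H_tD(0)\|^2\le C_\varepsilon N^{-2/3}\,\mathbb E\|D(0)\|^2. \tag{8}$$

Split $[0,t]$ at even times $t_j$ into $O(\log N)$ intervals with lengths in $[\varepsilon N^2,3N^2]$. Put $v_j=\theta_1^{-t_j}(\mathbb E\|D(t_j)\|^2)^{1/2}$. Apply (8) on each interval and propagate the errors by $H$. This gives
$$\theta_1^{-t_j}\big(\mathbb E\|D(t_j)-H_{t_j}D(0)\|^2\big)^{1/2}\le C_\varepsilon N^{-1/3}\sum_{i<j}v_i .$$
By induction, $v_j\le2v_0$ for large $N$. The right side is then $O(N^{-1/3}\log N)\,v_0$, which proves the lemma. ∎

### A.3 Gaussian Limits

Let $X$ be the stationary chain, defined for all times, and let $Z=X-\iota$. Put
$$\Xi_k(t)=N^{-1}\big(A_k(Z(t))-\theta_k^tA_k(Z(0))\big).$$

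**Lemma A.3** (Equilibrium fluctuations). *If $t/N^2\to2u>0$, the finite-dimensional laws of $(\Xi_k(t))_k$ converge to those of $\mathbb G_{0,u}$. Moreover, $W(X(0))\Rightarrow\mathbb B$ in $\ell^2$, and*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\sup_{t\le\varepsilon N^2}\mathbb E\|W(X(t))-W(X(0))\|^2=0. \tag{9}$$

*Proof.* The variable $\Xi_k(t)$ is the terminal value of a martingale. Reveal simultaneous updates one at a time. Since $0\le G_i\le N$, its jumps are $O(N^{-1/2})$.

Fix $k,l$. Up to a factor tending to one, the predictable covariation is
$$
N^{-2}\int_0^t(\theta_k\theta_l)^{t-s}V(s)\,ds,\qquad V(s)=\sum_{i\in J_s}\phi_k(i)\phi_l(i)\Gamma_i(s). \tag{10}
$$
Here $\Gamma_i=\nu G_i^2+\frac14(g_{i+1}-g_i)^2$ for the random scan, and $\Gamma_i=4\nu G_i^2$ for the alternating scan. By (4), $\mathbb E\Gamma_i$ does not depend on $i$ or $s$, and tends to $q/\alpha$. Also $\sum_{J_s}\phi_k\phi_l=\delta_{kl}/q$ for large $N$. Thus $\mathbb EV(s)\to\delta_{kl}/\alpha$.

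We next show that (10) concentrates. Let $h=2\lceil\sqrt N\rceil$. Restart the chain from $\iota$ at time $s-h$, using the same updates, and let $\tilde g(s)$ be its gaps at time $s$. Split $Z(s-h)$ into the modes below and above $k_0=\lfloor N^{3/4}\rfloor$. By (5), the low part has expected squared gradient norm $O(k_0)$, and the high part has expected squared norm $O(N^2/k_0)$. Apply the two bounds of Lemma A.1 to the two parts:
$$\mathbb E\|g(s)-\tilde g(s)\|^2\le C\Big(k_0+\frac{N^2}{k_0h}\Big)\le CN^{3/4}.$$

Let $\tilde V$ be $V$ computed from $\tilde g$. Since $\mathbb E\|g\|^2\le CN$, Cauchy–Schwarz gives $\mathbb E|V-\tilde V|\le CN^{-1/8}$. The gaps $\tilde g$ are nonnegative and sum to $N$, so $|\tilde V|\le CN$. Together with $\mathbb E|\tilde V|\le C$, this gives $\mathbb E\tilde V^2\le CN$.

Values of $\tilde V$ more than $h$ apart in time are independent. With $\tilde V$ in place of $V$, the variance of (10) is therefore $O(h/N)=o(1)$. Hence (10) converges in probability to
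$$\delta_{kl}\,\frac{1-e^{-2\pi^2k^2u}}{\alpha\pi^2k^2}.$$
The martingale central limit theorem, for uniformly small jumps and convergent predictable covariations, proves the first claim.

The bound (5) gives tightness in $\ell^2$. By (5) and (7),
$$W_k(X(t))=\theta_k^tW_k(X(0))+\Xi_k(t)+o_{L^2}(1).$$
Use stationarity and let $u\to\infty$ to identify the limit as $\mathbb B$. Finally, $\mathbb E\,\Xi_k(t)^2\le Ct/N^2$ and $1-\theta_k^t\le Ck^2t/N^2$. These bounds control each coordinate in (9), and (5) controls the tail. ∎

**Lemma A.4** (Other starting states). *Let $Y$ be a normalized chain with a possibly random start.*

1. *Suppose $\mathbb E\|Y(0)-\iota\|^2=O(N^3)$ and $N^{-3/2}A_1(Y(0)-\iota)\to w_1$ in probability. If $t=N^2(\pi^{-2}\log N+2u+o(1))$, then $W(Y(t))$ converges in law to $\mathbb B$ shifted by $w_1e^{-\pi^2u}$ in its first coordinate.*
2. *Suppose $\mathbb E\|Y(0)-\iota\|^2=O(N^2)$ and $N^{-1}A_k(Y(0)-\iota)\to w_k$ in probability for every $k$, where $w\in\ell^2$. If $t/N^2\to2u>0$, then $W(Y(t))\Rightarrow\mathbb G_{w,u}$.*

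*Proof.* Run $Y$ and $X$ with the same updates and put $D=Y-X$. In both cases, Lemma A.2 gives $\|D(t)-H_tD(0)\|/N\to0$ in probability.

In the first case, $\theta_1^t\sim N^{-1/2}e^{-\pi^2u}$ and $(\theta_2/\theta_1)^t\to0$. So $\|H_tD(0)/N-w_1e^{-\pi^2u}\phi_1\|\to0$ in probability, and Lemma A.3 applies.

In the second case, $\theta_k^t\le e^{-cuk^2}$ for $k\le m$. The coefficients of $H_tD(0)/N$ are therefore tight in $\ell^2$. For fixed $k$,
$$W_k(Y(t))=e^{-\pi^2k^2u}w_k+\Xi_k(t)+o_P(1),$$
and Lemma A.3 identifies the limit. ∎

### A.4 From Similar Shapes to Equal Series

**Lemma A.5** (Smoothing). *Fix $\varepsilon\in(0,1)$ and let $T_N/N^2\to\varepsilon$. There are sets $\Omega_N$ with $\mu_N(\Omega_N)\to1$ and the following property. Uniformly over $x\in\Omega_N$, $\delta\in(0,1]$ and normalized $y$ with $\|y-x\|\le\delta N$, the laws at time $T_N$ from $x$ and $y$ are within total variation distance*
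$$C(\delta^2/\varepsilon)^{1/3}+o(1).$$

*Proof.* Put $T'=2\lceil\log^2N\rceil$ and $T=T_N-T'$. In this proof $X$ is the chain started from $x$. We steer a process $Y$, started from $y$, until time $T$, and then couple exactly.

**Step 1: the feedback rule.** Since $f$ is bounded below on an interval, we can write $f=p\psi^2+(1-p)f_1$. Here $p\in(0,1)$, both $\psi^2$ and $f_1$ are densities, and $\psi$ is smooth with compact support in $(0,1)$. Sample each weight together with a flag $\chi\in\{0,1\}$, where $\chi=1$ means that it came from $\psi^2$. Let $\lambda_*$ be the mean of $\psi^2$.

When $X$ updates site $i$ with weight $\lambda$, let $Y$ update it with weight $\lambda+\chi\eta_i$. This weight need not lie in $(0,1)$. With $D=Y-X$ and $G_i=Y_{i+1}-Y_{i-1}$, set
$$
\bar D_i=\lambda_*D_{i-1}+(1-\lambda_*)D_{i+1},\qquad
\kappa_i=\frac{rG_i^2}{1+rG_i^2},\qquad
\eta_i=\frac{rG_i\bar D_i}{1+rG_i^2}.
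$$
The predictable gain $r>0$ is chosen in Step 3.

The new difference is $\lambda D_{i-1}+(1-\lambda)D_{i+1}-\chi\kappa_i\bar D_i$. Its second moment is the right side of (6) minus $p(2\kappa_i-\kappa_i^2)\bar D_i^2$. Consequently,
$$
\text{drift of }|D|_t^2\le-\mathcal E_t,\qquad
\sum_{J_t}\eta_i^2\le\frac rp\,\mathcal E_t,\qquad
\mathcal E_t:=c_0Q_t+p\sum_{J_t}\kappa_i\bar D_i^2. \tag{11}
$$

**Step 2: a coercivity bound.** Call a time *good* if $|Y-\iota|_t^2\le N^{2.02}$. We claim that there is a constant $c_1\in(0,1/100)$ such that, for large $N$, at good times,
$$\mathcal E_t\ge4c_1r|D|_t^2\qquad\text{whenever }400N^{-2}\le r\le N^{-1.36}. \tag{12}$$

Put $\ell=\lceil r^{-1/2}\rceil$. Divide each parity class in $J_t$ into runs of between $\ell$ and $2\ell$ successive sites. For a run $S$, let $\partial S$ be its set of neighbors. These sets cover $I_t$ and are contained in $I_t\cup\{0,N\}$.

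Suppose that $\sum_S|G_i|<\ell/2$. Then the values of $Y$ on $\partial S$ lie in an interval of length $\ell/2$. The set $\partial S$ has at least $\ell+1$ points spaced by two, so at least $\ell/2$ of them satisfy $|Y_j-j|\ge\ell/4$. This gives $|Y-\iota|_t^2\ge\ell^3/32\ge N^{2.04}/32$, which is impossible at a good time.

Hence $\sum_SG_i^2\ge\ell/8$ by Cauchy–Schwarz. Subadditivity of $v\mapsto v/(1+v)$ gives $\sum_S\kappa_i\ge c/\ell$. Some $i_0\in S$ therefore satisfies
$$\bar D_{i_0}^2\le C\ell\sum_S\kappa_i\bar D_i^2 .$$
For every $j\in\partial S$, we also have
$$(D_j-\bar D_{i_0})^2\le2\ell\sum_S(D_{i+1}-D_{i-1})^2 .$$
Summing over $j$ and over runs gives $|D|_t^2\le C\ell^2\mathcal E_t$. This proves (12).

**Step 3: an increasing gain.** Put $r_0=4/(c_1T)$ and define
$$
\Lambda_0=1,\qquad \dot\Lambda_t=c_1r_t\Lambda_t\mathbf 1\{t\text{ good}\},\qquad r_t=\min\{r_0\Lambda_t,N^{-1.36}\}.
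$$
For the alternating scan, the indicator is constant on $[t,t+1)$, and the updates at $t+1$ use $r_t$. During a good unit step, $\Lambda$ grows by a factor of at most $1+2c_1r_t$.

By (11) and (12), the drift of $\Lambda_t|D|_t^2$ is at most $-\frac12\Lambda_t\mathcal E_t$ for both scans. Thus
$$\mathbb E\,\Lambda_T|D|_T^2+\tfrac12\mathbb E\int_0^T\Lambda_t\mathcal E_t\,dt\le\delta^2N^2. \tag{13}$$
Since $r_t\le r_0\Lambda_t$, the total cost satisfies
$$\mathbb E\sum_{\text{updates}}\eta^2\le C\delta^2/\varepsilon. \tag{14}$$

We require every $x\in\Omega_N$ to satisfy $\mathbb E_x\int_0^T\|X-\iota\|^2dt\le TN^{2.01}$. By (5), this excludes a set of $\mu_N$-measure $o(1)$. Since $\mathbb E|D|_t^2\le N^2$, the expected amount of bad time is $o(T)$. With probability $1-o(1)$, the good time is at least $T/2$.

Before the gain reaches its cap, $\dot\Lambda=c_1r_0\Lambda^2$ at good times. The cap is therefore reached within good time $T/4$. A further $T/4$ of good time gives $\Lambda_T\ge\exp(c\varepsilon N^{0.64})$. By (13) and Markov's inequality,
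$$\mathbb P\big(|D|_T\le e^{-N^{0.63}}\big)=1-o(1). \tag{15}$$

**Step 4: the steering is hard to detect.** Condition on the update times and order simultaneous updates. Each $\eta$ is a function of the earlier pairs $(\chi,\lambda+\chi\eta)$, because these determine the earlier original weights recursively. The conditional Hellinger affinity between the next pair and an unmodified pair is
$$1-\tfrac p2\|\psi-\psi(\cdot-\eta)\|_2^2\ge1-C\eta^2 .$$

Fix $\Delta>0$, and consider the version that switches the steering off just before $\sum\eta^2$ would exceed $\Delta$. By backward induction over the updates, its whole sequence of pairs has affinity at least $1-C\Delta$ with the unmodified sequence. Their total variation distance is thus at most $C\sqrt\Delta$.

By (14), the switch is used with probability at most $C\delta^2/(\varepsilon\Delta)$. Take $\Delta=(\delta^2/\varepsilon)^{2/3}$. The law of $Y(T)$ is then within $C(\delta^2/\varepsilon)^{1/3}$ of the law of the unmodified chain from $y$.

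**Step 5: a crude lower bound on gaps.** We claim that, for the stationary chain, with probability $1-o(1)$,
$$g_j(t)\ge e^{-N^{0.61}}\quad\text{for all }j\text{ and all }t\in[T,T_N]. \tag{16}$$

Put $L=\lceil N^{0.6}\rceil$ and divide the gaps into blocks with lengths between $L$ and $2L$. By (4) and Chebyshev's inequality, every block contains a gap of size at least $1/2$ at time $T-10L$, except with probability $O(N/L^2)$.

Assumption 1 implies $\mathbb P(\min(\lambda,1-\lambda)\le h)\le Ch^b$. With probability $1-o(1)$, all weights used during $[T-10L,T_N]$ therefore lie in $[N^{-3/b},1-N^{-3/b}]$.

For each $j$, start a path at a large gap in the block of $j$. Move it toward $j$ whenever an update pools its gap with the next one in that direction, and leave it at $j$ on arrival. Each update met by the path multiplies the gap at its position by at least $N^{-3/b}$.

The path arrives by time $T$ and meets at most $30L$ updates by time $T_N$. For the alternating scan this is deterministic. For the random scan it fails with probability at most $Ce^{-cL}$, since the path moves at rate one and meets updates at rate at most two. A union bound over $j$ gives the lower bound $\frac12N^{-90L/b}$, which proves (16).

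Remove from $\Omega_N$ a further set of measure $o(1)$, so that (16) has probability $1-o(1)$ uniformly from $x\in\Omega_N$.

**Step 6: exact coupling.** Composing $\lambda$ with an affine map whose coefficients are within a small $h$ of those of the identity changes its law by at most $Ch^{b/2}$ in total variation. Indeed, mollifying $f$ at scale $\rho$ costs $C\rho^b$ in $L^1$. The affine map changes the mollified density by at most $Ch/\rho$, and we take $\rho=\sqrt h$.

During $[T,T_N]$, run both chains without steering and with common clocks. At each update, couple the two new values maximally. As long as these couplings succeed, the differences entering the updates are bounded by $|D|_T$.

While the bounds (15) and (16) hold, each coupling fails with conditional probability at most $e^{-cN^{0.63}}$. The expected number of updates is at most $NT'$, and every site is updated with probability $1-o(1)$. Hence $X(T_N)=Y(T_N)$ with probability $1-o(1)$. Together with Step 4, this proves the lemma. ∎

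Say that a sequence of chains $Y$ has *limit $\mathbb G$ at times $t_N$* if $\mathbb G\ll\mathbb B$ and the following holds. For every small $\varepsilon>0$, with $T_N=2\lfloor\varepsilon N^2/2\rfloor$, the law of $W(Y(t_N-T_N))$ converges weakly to a law $\mathbb G^\varepsilon$, and $d_{TV}(\mathbb G^\varepsilon,\mathbb G)\to0$ as $\varepsilon\to0$.

**Lemma A.6** (Transfer to total variation). *If $Y$ and $Y'$ have limits $\mathbb G$ and $\mathbb G'$ at times $t_N$, then*
$$d_{TV}\big(\operatorname{Law}Y(t_N),\operatorname{Law}Y'(t_N)\big)\to d_{TV}(\mathbb G,\mathbb G').$$

*Proof.* Let $h$ be a bounded Lipschitz probability density with respect to $\mathbb B$. Let $\mu_N^h$ be the probability measure proportional to $h(W(x))\mu_N(dx)$. By Lemma A.3, its normalizing constant tends to one, and its image under $W$ converges weakly to $h\mathbb B$.

Fix $\delta>0$, and recall that $\|W(x)-W(y)\|=\|x-y\|/N$. Join Skorokhod couplings for the two weak limits to a maximal coupling of $\mathbb G^\varepsilon$ and $h\mathbb B$. This couples $y=Y(t_N-T_N)$ with $x\sim\mu_N^h$ so that
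$$\mathbb P(\|x-y\|>\delta N)\le d_{TV}(\mathbb G^\varepsilon,h\mathbb B)+o(1).$$
Since $h$ is bounded, $\mu_N^h(\Omega_N)\to1$.

Let $\tilde\mu_N^h$ be the law obtained by running the chain from $\mu_N^h$ for time $T_N$. Apply Lemma A.5 and let $\delta\to0$:
$$\limsup_N d_{TV}\big(\operatorname{Law}Y(t_N),\tilde\mu_N^h\big)\le d_{TV}(\mathbb G^\varepsilon,h\mathbb B).$$
With $X$ stationary, we also have, for large $N$,
$$d_{TV}(\tilde\mu_N^h,\mu_N^h)\le \mathbb E\big|h(W(X(0)))-h(W(X(T_N)))\big|.$$
Let $\varepsilon\to0$ and use (9). We obtain
$$\limsup_N d_{TV}\big(\operatorname{Law}Y(t_N),\mu_N^h\big)\le d_{TV}(\mathbb G,h\mathbb B).$$

The same bound holds for $Y'$ and a second density $h'$. Weak convergence gives $d_{TV}(\mu_N^h,\mu_N^{h'})\to d_{TV}(h\mathbb B,h'\mathbb B)$. Bounded Lipschitz densities are dense among all densities in $L^1(\mathbb B)$, so the triangle inequality finishes the proof. ∎

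### A.5 Reduction of RIM to the Alternating Scan

Let $y^{(n)}$ be the series after $n$ passes of (1), with $y^{(0)}=x$. Assign the value $y_i^{(n)}$ to time $2n+i$. Both values used to compute it belong to time $2n+i-1$.

For $t\ge2N$, let $Y(t)$ hold the latest value at each site. Then $Y$ is an alternating scan. A stationary start for (1) makes its law periodic with period two, and hence stationary at even times.

For $n\ge N$, the series $y^{(n)}$ is obtained from $Y(2n)$ using fresh weights. Likewise, $Y(2n+2N)$ is obtained from $y^{(n)}$ using fresh weights. Total variation cannot increase under a common Markov kernel. For any two initial laws, their distances therefore satisfy
$$d^{\rm alt}(2n+2N)\le d^{\rm RIM}(n)\le d^{\rm alt}(2n). \tag{17}$$

It remains to describe $Y(2N)$. Put $s=N+\|x-\iota\|$. We claim that, for fixed $k$,
$$
\mathbb E\|Y(2N)-\iota\|^2\le Cs^2,\qquad
A_k(Y(2N)-\iota)=\langle x-\iota,\phi_k\rangle+O_{L^2}(s/\sqrt N). \tag{18}
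$$

Write $z^{(n)}=y^{(n)}-\iota$ and
$$\xi_i^{(n)}=z_i^{(n)}-\tfrac12z_{i-1}^{(n)}-\tfrac12z_{i+1}^{(n-1)}=(\tfrac12-\lambda_i^{(n)})\big(y_{i+1}^{(n-1)}-y_{i-1}^{(n)}\big).$$
These variables are martingale differences in the order of computation. Consider the $O(N^2)$ updates with $n\ge1$ and $2n+i\le2N$.

Decompose $y$ as a stationary chain plus a difference process. Use (4) and (5) for the stationary part. For the difference, sum (6) over these updates, noting that each value is an input to at most two of them. This bounds the sum of its squared input differences and its squared norm on the even sites at time $2N$. Stopping one time step earlier covers the odd sites. We obtain the first part of (18), and $\sum\mathbb E(\xi_i^{(n)})^2\le Cs^2$.

Now multiply $\xi_i^{(n)}$ by $2\theta_k^{2N-2n-i}\phi_k(i)$ and sum. Since $\phi_k(i-1)+\phi_k(i+1)=2\theta_k\phi_k(i)$, the intermediate values cancel:
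$$
A_k(Y(2N)-\iota)=\sum_{j=1}^{N-1}\theta_k^{2N-1-j}\phi_k(j-1)z_j^{(0)}+2\sum_{i,n}\theta_k^{2N-2n-i}\phi_k(i)\xi_i^{(n)}.
$$
The coefficients in the first sum are $\phi_k(j)+O(N^{-3/2})$. The second sum has variance $O(s^2/N)$. This proves (18).

### A.6 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* To prove uniformity, it suffices to consider sequences of starting series along which $a(x)\to a$ and $a(y)\to a'$.

Lemma A.4(1) applies to the start $x$ with $w_1=\sqrt2\,a$. This is immediate for the random scan. For the alternating scan associated with (1), it follows from (18).

Moving back by $\varepsilon N^2$ in time replaces $u$ by $u-\varepsilon/2$. Thus, at even times $2n+O(N)$, the chain has a limit in the sense of Lemma A.6. This limit is $\mathbb B$ shifted by $\sqrt2\,ae^{-\pi^2u}$ in its first coordinate. The same holds for $y$, and the stationary chain has limit $\mathbb B$.

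The first coordinate has standard deviation $1/(\pi\sqrt\alpha)$. Also,
$$d_{TV}(\mathcal N(v,1),\mathcal N(0,1))=\operatorname{erf}\big(|v|/(2\sqrt2)\big).$$
Lemma A.6 gives both formulas, and (17) transfers them to (1). Finally,
$$\sup_{\Sigma_N}|a|\to\int_0^1v\sin(\pi v)\,dv=1/\pi,$$
with the supremum attained when all interior values equal $0$ or all equal $N$. This proves (2). ∎

*Proof of Theorem 3.3.* Along a subsequence, $W(x)$ converges coordinatewise to some $w$ with $\|w\|\le R$.

The squared Hellinger distance between the $k$th factors of $\mathbb G_{w,u}$ and $\mathbb B$ is $O(k^2e^{-2\pi^2k^2u})$. This holds uniformly for $\|w\|\le R$ and locally uniformly in $u>0$. The product formula for affinities then gives $\mathbb G_{w,u}\ll\mathbb B$. It also gives continuity in total variation, both in $u$ and under bounded coordinatewise convergence of $w$.

Apply Lemma A.4(2) and Lemma A.6. For (1), use (18) and (17) as before. ∎

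### A.7 Proof of Corollary 3.4

For $|l|\le1$, we have $|l_{\rm aug}(x)-\mu_N(l)|\le2d_{TV}(P_n(x),\mu_N)$, and this distance is nonincreasing in $n$. By (5), $\mu_N(\|x-\iota\|>RN)\le C/R^2$. The Hellinger estimate above gives
$$\sup_{\|w\|\le R}d_{TV}(\mathbb G_{w,u},\mathbb B)\to0\qquad(u\to\infty).$$
Theorem 3.3 now proves the case $n/N^2\to\infty$.

If $n/N^2\to0$, take $l=\operatorname{sign}W_1$. In equilibrium, the values of $W_1$ before and after augmentation differ by $o_P(1)$. For the random scan this is (9). For (1), combine (9) with (18), applied at pass $0$ and at pass $n$.

Both values converge in law to a nondegenerate centered Gaussian. Hence $\mu_N(l)\to0$ and $\mu_N(l\,l_{\rm aug})\to1$. Since $\mu_N(l_{\rm aug})=\mu_N(l)$, Cauchy–Schwarz gives $\operatorname{Var}_{\mu_N}(l_{\rm aug})\to1$. ∎
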